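\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\RR}{\mathbb R}\newcommand{\EE}{\mathbb E}\newcommand{\PP}{\mathbb P}
\newcommand{\Ncal}{\mathcal N}\newcommand{\Ecal}{\mathcal E}
\newcommand{\Lcal}{\mathcal L}\newcommand{\Pcal}{\mathcal P}
\newcommand{\bfs}{\mathbf s}\newcommand{\T}{{\mathrm T}}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\begin{document}
\title{\bf Fixed-domain Posterior Asymptotics for Spatial Gaussian Process Model with Vanishing Nugget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fixed-domain theory for Mat\'ern regression treats two separate models, one without a nugget and one whose nugget is a fixed positive number. We study an unknown nugget whose true value may be zero or may tend to zero at any rate, in dimension $d\le3$. We obtain optimal posterior contraction rates and the limiting posterior uniformly over this range, and the exact order of the smallest detectable nugget. For randomly placed sites we prove that the smallest eigenvalues of the Mat\'ern covariance matrix converge to a Poisson process generated by the closest pairs of sites. This produces a phase transition at smoothness $\nu=d/4$. Above it, the detection boundary is $n^{-2(\nu+\min(\nu,1))/d}$, with a logarithmic factor at $\nu=1$. Local asymptotic normality then fails, and fitting a superfluous nugget costs nothing for the microergodic parameter. Finally, we give a necessary and sufficient condition on the prior of the nugget for posterior consistency at nugget zero. The usual inverse gamma prior violates it when $\nu\ge d/2$. For $\nu>d/2$ the posterior of the microergodic parameter concentrates at $2\nu/(2\nu+d)$ times the true value, and for every $\nu$ its credible intervals have asymptotic coverage zero.
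\end{abstract}

\section{Introduction}

Point-referenced spatial data are commonly analyzed with the model
\begin{equation}\label{model}
Y(\bfs)=f(\bfs)^\T\beta+X(\bfs)+\varepsilon(\bfs),\qquad \bfs\in[0,1]^d,
\end{equation}
observed at $n$ distinct sites $S_n=\{\bfs_1,\dots,\bfs_n\}$. Here $f=(f_1,\dots,f_p)^\T$ is known, and the errors are independent $\Ncal(0,\tau)$ variables. Independently of them, $X$ is a centered Gaussian process with the Mat\'ern covariance $\theta K_\alpha$, where
\[
K_\alpha(x)=\{2^{1-\nu}/\Gamma(\nu)\}(\|x\|/\alpha)^\nu\mathcal K_\nu(\alpha\|x\|)
\]
and $\mathcal K_\nu$ is the modified Bessel function. With $s=\nu+d/2$, the spectral density of $K_\alpha$ is $\Gamma(s)\Gamma(\nu)^{-1}\pi^{-d/2}(\alpha^2+\|\omega\|^2)^{-s}$. The parameter $\tau$ is the nugget, $\alpha$ is the inverse range, and $\theta$ is the microergodic parameter. For $d\le3$, different values of $\alpha$ give equivalent laws of $X$ on a bounded domain when $\theta$ is held fixed (Zhang 2004). We write $Y_n$ for the data and $F_n$ for the regression matrix.

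The fixed-domain theory of \eqref{model} comes in two forms. If the nugget is left out of the model, $\theta$ can be estimated at rate $n^{-1/2}$, and Li (2022) found the limiting posterior. If the true nugget is a fixed positive number, the rate drops to $n^{-d/(4\nu+2d)}$ (Chen et al.\ 2000; Tang et al.\ 2021). Li, Sun and Zhu (2022) proved the first posterior contraction rates in the second setting. They combined a polynomial evidence lower bound with tests built from quadratic variations, and verified their conditions for an inverse gamma prior on $\tau$. More recently, Castruccio (2026) established efficiency of maximum likelihood in each of the two settings for a wide class of covariances, together with posterior normality. Simas and Wallin (2026) proved local asymptotic normality on grids.

In practice one does not know which setting applies. A nugget is usually fitted as a precaution, even to the output of a deterministic simulator (Gramacy and Lee 2012). This raises three questions. Does the posterior adapt to the size of the nugget? How small a nugget can the data reveal? Is the precaution harmless when there is no nugget? Existing arguments do not reach these questions, because they use $\tau>0$ to bound the inverse of the covariance matrix. We answer all three.

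First, we let the true nugget $\tau_0$ be any bounded nonnegative sequence. If the prior density of $\tau$ behaves like a power at zero, the posterior contracts at the optimal rates for $\theta$ and $\tau$, without logarithmic loss, and we identify it in total variation (Theorem~\ref{thm:post}). The smallest detectable nugget has the order of the reciprocal Frobenius norm of the Mat\'ern precision matrix (Theorem~\ref{thm:test}).

Second, we find the lower edge of the spectrum of the Mat\'ern matrix at random sites (Theorem~\ref{thm:edge}). This is the main technical result. For $\nu>d/4$, a bounded number of very close pairs of sites carry almost all the information on whether a nugget is present. The limit experiment is then not a Gaussian shift, and the likelihood ratio statistic has a limit law that depends on a single index (Theorem~\ref{thm:limit}).

Third, we characterize the priors on $\tau$ under which the posterior of $\theta$ is consistent at $\tau_0=0$ (Theorem~\ref{thm:prior}). In the plane, every inverse gamma prior fails when $\nu\ge1$. The same theorem gives the limit of the posterior when a fixed positive constant is added to the diagonal of the covariance matrix.

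The closest earlier work on small noise concerns diffusions observed in one dimension, which correspond to $d=1$ and $\nu=1/2$. Gloter and Jacod (2001) found the rates for the volatility at all known noise levels. A\"it-Sahalia and Xiu (2019) tested for the presence of noise, and Da and Xiu (2021) gave inference that is uniform in its size. Boundary parameters are treated by Self and Liang (1987) and Bochkina and Green (2014). We use the spectral form of the likelihood with which Crainiceanu and Ruppert (2004) showed that the usual chi-square mixture can fail in mixed models. The sensitivity of inverse gamma priors near zero was stressed by Gelman (2006), and the value of close pairs is familiar in spatial design (Diggle and Lophaven 2006). Theorem~\ref{thm:edge} builds on the Poisson limit for short distances (Silverman and Brown 1978) and on Dirichlet--Neumann bracketing. It is analogous to the Poisson statistics of heavy-tailed random matrices (Soshnikov 2004). The spectrum of a single shrinking cluster was studied by Barthelm\'e and Usevich (2021).

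Section~\ref{sec:general} gives the general theory. Section~\ref{sec:explicit} gives the explicit results for random and stratified designs, and Section~\ref{sec:disc} discusses their scope. All proofs are in the Supplementary Material.

\section{General Theory for Posterior Contraction Near Zero Nugget}\label{sec:general}

The smoothness $\nu>0$ is known throughout. We write $\PP_{\theta,\alpha,\tau,\beta}$ for the law of the data and $\PP_0$ for the true law. Limits of posterior quantities are in $\PP_0$-probability.

\begin{assumption}\label{a:model}
The dimension is $d\in\{1,2,3\}$, and each $f_l$ is the restriction of a function in the Sobolev space $H^s(\RR^d)$. The number of sites in every nonempty open subset of $[0,1]^d$ tends to infinity. The vector $(\theta,\alpha,\beta)$ ranges over a compact box $\Theta\subset(0,\infty)^2\times\RR^p$ with $(\theta_0,\alpha_0,\beta_0)$ in its interior. The true nugget $\tau_0=\tau_{0,n}$ is any bounded sequence in $[0,\infty)$.
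\end{assumption}

Let $\lambda_1\ge\dots\ge\lambda_n>0$ be the eigenvalues of $K_n=K_{\alpha_0}(S_n)$, with orthonormal eigenvectors $\psi_j$. Put $\gamma=1+2\nu/d$ and
\[
w_j=\frac{\theta_0\lambda_j}{\theta_0\lambda_j+\tau_0},\qquad
q_j=\frac1{\theta_0\lambda_j+\tau_0},\qquad
Z_j=q_j^{1/2}\psi_j^\T(Y_n-F_n\beta_0).
\]
Under $\PP_0$ the $Z_j$ are independent $\Ncal(0,1)$. The Fisher information is $\|w\|^2/2$ for $\log\theta$ and $\|q\|^2/2$ for $\tau$.

\begin{assumption}\label{a:weyl}
There is $c_W>0$ such that for every $\epsilon>0$ there is $\delta>0$ for which, for all large $n$,
\[
|\lambda_jj^\gamma/(c_Wn)-1|\le\epsilon\quad\text{whenever }1/\delta\le j\le\delta n.
\]
\end{assumption}

\begin{assumption}\label{a:spread}
For every fixed $k$, $\liminf_n\sum_{j\le n-k}q_j^2/\|q\|^2>0$.
\end{assumption}

Assumption~\ref{a:weyl} is a Weyl law and puts no lower bound on the smallest eigenvalues. Assumption~\ref{a:spread} allows a few eigenvalues to carry most of the information on $\tau$, but not all of it. It follows from Assumption~\ref{a:weyl} when $\tau_0\ge n^{-2\nu/d}$, and in that case $\|q\|\asymp\sqrt n/\tau_0$. Proposition~\ref{prop:design} verifies both assumptions for standard designs.

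\begin{assumption}\label{a:prior}
The prior has a density $\tau^{a-1}\pi_0(\theta,\alpha,\tau,\beta)$, where $a>0$ and $\pi_0$ is bounded, continuous and positive for $(\theta,\alpha,\beta)\in\Theta$ and $\tau\ge0$.
\end{assumption}

This covers gamma priors on $\tau$, and exponential, half-normal or half-Cauchy priors on $\sqrt\tau$.

Define the local parameter $h=(h_1,h_2)$ by $h_1=\|w\|(\theta/\theta_0-1)$ and $h_2=\|q\|(\tau-\tau_0)$. At $(\alpha_0,\beta_0)$ the log-likelihood ratio against the truth is
\begin{equation}\label{Lambda}
\Lambda_n(h)=\frac12\sum_{j=1}^n\Big\{\frac{x_jZ_j^2}{1+x_j}-\log(1+x_j)\Big\},\qquad
x_j=x_j(h)=h_1\frac{w_j}{\|w\|}+h_2\frac{q_j}{\|q\|}.
\end{equation}
Let $\Lcal(\alpha,\beta)$ be the likelihood ratio of $(\theta_0,\alpha,\beta)$ against $(\theta_0,\alpha_0,\beta_0)$ for an observer of the entire noise-free surface on $[0,1]^d$. It is positive and finite, because the two laws are equivalent. Finally, define the effective sample size
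\[
N(\tau)=\min\{n,(n/\tau)^{d/(2\nu+d)}\}.
\]

\begin{theorem}[Uniform Contraction Rates and Limiting Posterior]\label{thm:post}
Suppose that Assumptions \ref{a:model}--\ref{a:prior} hold.
\begin{itemize}
\item[(i)] We have $\|w\|^2\asymp N(\tau_0)$, and for every $M_n\to\infty$,
\[
\Pi\big(|\theta/\theta_0-1|\le M_nN(\tau_0)^{-1/2},\ |\tau-\tau_0|\le M_n/\|q\|\ \big|\ Y_n\big)\to1 .
\]
Neither rate can be improved: the laws at $h=(1,0)$ and $h=(0,1)$ are each mutually contiguous with $\PP_0$.
\item[(ii)] The posterior of $(h,\alpha,\beta)$ is within total variation distance $o_P(1)$ of the product distribution with density proportional to
\[
\tau^{a-1}e^{\Lambda_n(h)}\times\Lcal(\alpha,\beta)\pi_0(\theta_0,\alpha,\tau_0,\beta)
\]
on the parameter space.
\item[(iii)] If $\max_jq_j/\|q\|\to0$, then $\Lambda_n(h)$ in (ii) may be replaced by $\frac12\sum_jx_j(Z_j^2-1)-\frac14\|x\|^2$.
\end{itemize}
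\end{theorem}

Since $\tau_0$ is an arbitrary sequence, the theorem is uniform in the true nugget. One prior gives the rate $n^{-1/2}$ for $\theta$ when $\tau_0\le n^{-2\nu/d}$, and the rate $(\tau_0/n)^{d/(4\nu+2d)}$ otherwise. If $\tau_0\|q\|\to\infty$, then (iii) applies and the boundary $\tau=0$ recedes, which gives the ordinary Bernstein--von Mises theorem.

The remaining nuggets are those near the limit of detection. Put
\[
\varsigma_n=\|K_n^{-1}\|_F^{-1}=\Big(\sum_j\lambda_j^{-2}\Big)^{-1/2}.
\]
The order of $\varsigma_n$ does not depend on $\alpha_0$.

\begin{theorem}[Detection Boundary]\label{thm:test}
Suppose that Assumptions \ref{a:model} and \ref{a:weyl} hold. If $\tau_n/\varsigma_n\to\infty$, there are tests of $\tau=0$ against $\tau\ge\tau_n$ whose two error probabilities tend to zero uniformly over $\Theta$. If $\tau_n=O(\varsigma_n)$, then $\PP_{\theta,\alpha,\tau_n,\beta}$ and $\PP_{\theta,\alpha,0,\beta}$ are mutually contiguous. If $\tau_n=o(\varsigma_n)$, their total variation distance tends to zero.
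\end{theorem}

Both theorems reduce inference near $\tau=0$ to the smallest eigenvalues of $K_n$, which we now determine.

\section{Explicit Results for Random and Stratified Designs}\label{sec:explicit}

Following Li, Sun and Zhu (2022), call a design \emph{stratified} if $n=m^d$ and each of the $n$ congruent subcubes of $[0,1]^d$ contains one site.

\begin{assumption}\label{a:design}
One of the following holds.
\begin{itemize}
\item[(R)] The sites are drawn independently from a continuous positive density $\rho$ on $[0,1]^d$, and independently of $X$ and $\varepsilon$. If $d=1$, then $\nu<2$.
\item[(S)] The design is stratified, and distinct sites are at least $cn^{-1/d}$ apart for some $c>0$.
\end{itemize}
\end{assumption}

Case (S) includes regular grids. In case (R), probabilities are also taken over the sites.

\begin{proposition}\label{prop:design}
Every sequence of stratified designs satisfies Assumption~\ref{a:weyl}. Under (S), Assumption~\ref{a:spread} holds as well, for every sequence $\tau_0$. Under (R), for each $\eta>0$ there are sets of designs of probability at least $1-\eta$ such that every sequence of designs taken from them satisfies Assumptions \ref{a:weyl} and \ref{a:spread} and the condition on the sites in Assumption~\ref{a:model}. Hence Theorems \ref{thm:post} and \ref{thm:test} apply under (R) and (S).
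\end{proposition}

\subsection{Smallest Eigenvalues of the Mat\'ern Matrix}

Define
\[
\kappa=\frac d{2\min(\nu,1)},\qquad
v(r)=\begin{cases}2\{1-K_1(r)\},&\nu\le1,\\ r^2,&\nu>1,\end{cases}
\]
where $K_1(r)$ is the value of $K_1$ at distance $r$. As $r\to0$, $v(r)\sim2^{1-2\nu}\{\Gamma(1-\nu)/\Gamma(1+\nu)\}r^{2\nu}$ for $\nu<1$, and $v(r)\sim r^2\log(1/r)$ for $\nu=1$. In all cases $v$ is regularly varying at zero with index $d/\kappa$.

The squared norm in the reproducing kernel Hilbert space of $K_\alpha$ is
\begin{equation}\label{norm}
\|g\|_{(\alpha)}^2=\frac{\Gamma(\nu)\pi^{d/2}}{(2\pi)^{2d}\Gamma(s)}\int(\alpha^2+\|\omega\|^2)^s|\hat g(\omega)|^2\,d\omega,
\qquad \hat g(\omega)=\int g(x)e^{-i\omega^\T x}dx .
\end{equation}
Write $\Ecal(g)=\|g\|_{(0)}^2$. Let $\Pcal$ be a Poisson process of unit intensity on $\RR^d$ and let $e$ be a unit vector. Put $\Upsilon=1$ if $\nu\le1$. If $\nu>1$, put
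\begin{equation}\label{Ups}
\Upsilon=\inf\{\Ecal(g):\ g\in H^s(\RR^d)\text{ has compact support},\ g=0\text{ on }\Pcal\cup\{0\},\ \partial_eg(0)=1\}.
\end{equation}
Here $1/\Upsilon$ plays the role of the kriging variance of a directional derivative given the surrounding observations. With $V_d$ the volume of the unit ball, set
\[
B=\frac{V_d}2\,\EE\{(2\Upsilon)^\kappa\}\int\rho^{1+\max(\nu,1)},\qquad
b_n=B^{-1/\kappa}n^{-2\nu/d}v(n^{-1/d}).
\]
Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process on $(0,\infty)$, and let $\xi_j=\Gamma_j^{1/\kappa}$.

\begin{theorem}[Poisson Limit for the Smallest Eigenvalues]\label{thm:edge}
Under (R), we have $0<B<\infty$, and for every $t>\max(\kappa,1)$,
\[
(b_n/\lambda_n,\ b_n/\lambda_{n-1},\dots,b_n/\lambda_1,0,\dots)\Rightarrow(1/\xi_1,1/\xi_2,\dots)
\]
in distribution in $\ell^t$. In particular, $\Pr(\lambda_n>xb_n)\to\exp(-x^\kappa)$.
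\end{theorem}

The classical bound in terms of the separation distance (Schaback 1995) gives $\lambda_n\gtrsim n^{-4\nu/d}$ at random sites. Theorem~\ref{thm:edge} shows that this order is correct only for $\nu<1$. For $\nu>1$ a close pair measures a derivative, and the true order is $n^{-2(\nu+1)/d}$.

\subsection{Explicit Rates and Limit Laws}

Let $\mathrm{LR}_n$ be twice the log of the likelihood ratio for $\tau=0$ against $\tau\ge0$, with $(\theta,\alpha,\beta)$ maximized over $\Theta$ under both hypotheses. Let $Z_1',Z_2',\dots$ be independent $\Ncal(0,1)$ variables, independent of $(\xi_j)$. For $\kappa<2$ define
\[
\Lambda(u)=\frac12\sum_{j\ge1}\Big\{\frac{uZ_j'^2}{\xi_j+u}-\log\Big(1+\frac u{\xi_j}\Big)\Big\},\qquad u\ge0 .
\]
The series converges because $\sum_j\xi_j^{-2}<\infty$. For $d\le3$, the condition $\kappa<2$ is the same as $\nu>d/4$.

\begin{theorem}[Phase Transition at $\nu=d/4$]\label{thm:limit}
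Suppose that Assumptions \ref{a:model}, \ref{a:prior} and \ref{a:design} hold and that $\tau_0=0$.
\begin{itemize}
\item[(i)] The detection boundary $\varsigma_n$, which is also the contraction rate for $\tau$, has order $n^{-1/2-2\nu/d}$ under (S). Under (R), its exact order in probability is
\[
\begin{array}{c|c|c|c|c}
\nu<d/4&\nu=d/4&d/4<\nu<1&\nu=1&\nu>1\\ \hline
n^{-1/2-2\nu/d}&n^{-1}(\log n)^{-1/2}&n^{-4\nu/d}&n^{-4/d}\log n&n^{-2(\nu+1)/d}
\end{array}
\]
\item[(ii)] Under (S), and under (R) with $\nu\le d/4$, Theorem~\ref{thm:post}(iii) applies and $\mathrm{LR}_n\Rightarrow\frac12\delta_0+\frac12\chi_1^2$.
\item[(iii)] Under (R) with $\nu>d/4$, the posterior density of $u=\tau/(\theta_0b_n)$ converges in distribution, in $L^1(0,\infty)$, to the random density proportional to $u^{a-1}e^{\Lambda(u)}$. Moreover,
\[
\mathrm{LR}_n\Rightarrow2\sup_{u\ge0}\Lambda(u).
\]
\item[(iv)] Let $\Delta_n=n^{-1/2}\sum_j(Z_j^2-1)$. The total variation distance between the posterior of $\sqrt n(\theta/\theta_0-1)$ and $\Ncal(\Delta_n,2)$ tends to zero if and only if the design is (R) and $\nu\ge d/4$.
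\end{itemize}
\end{theorem}

The process $\Lambda$ is the log-likelihood ratio of the experiment in which one observes $(\xi_j)$ and independent $\Ncal(0,\xi_j+u)$ variables. This is not a Gaussian shift, even conditionally on $(\xi_j)$, since $e^{\Lambda(u)}$ has infinite conditional variance once $u\ge\xi_1$. The limit law of $\mathrm{LR}_n$ depends only on $\kappa$. In the plane it is the same for all $\nu\ge1$ and all sampling densities.

The law $\Ncal(\Delta_n,2)$ is the limiting posterior when $\tau=0$ is known. Thus a superfluous nugget is asymptotically free at random sites when $\nu\ge d/4$, and it is never free on a grid. The exponential covariance in the plane lies exactly at the transition.

\subsection{Priors That Avoid Zero}

Inverse gamma priors do not satisfy Assumption~\ref{a:prior}, and the conclusions above are false for them. For an arbitrary prior on $\tau\in[0,\infty)$, define
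\[
G(x)=-\log\Pi(\tau\le x^{-2\nu/d})\in[0,\infty].
\]

\begin{theorem}[Necessary and Sufficient Prior Condition]\label{thm:prior}
Suppose that Assumptions \ref{a:model} and \ref{a:design} hold and that $\tau_0=0$. Let $(\theta,\alpha,\beta)$ have a prior density on $\Theta$ that is bounded away from zero and infinity. Let $\tau$ have an arbitrary independent prior.
\begin{itemize}
\item[(i)] The posterior of $\theta$ is consistent if and only if $G(x)/x\to0$ as $x\to\infty$.
\item[(ii)] If $G(x)/(x\log x)\to\infty$, the posterior of $\theta$ concentrates at
\[
\theta_*=\frac{2\nu}{2\nu+d}\,\theta_0,
\]
provided that $\theta_*$ is interior to the range of $\theta$.
\item[(iii)] If $\tau$ has an inverse gamma prior, then $\Pi(\theta<\theta_0-Mn^{-1/2}\mid Y_n)\to1$ for every $M$. In particular, equal-tailed credible intervals for $\theta$ have asymptotic coverage zero.
\end{itemize}
\end{theorem}

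An inverse gamma prior with rate $b$ has $G(x)\sim bx^{2\nu/d}$. Whatever its hyperparameters, it gives a consistent posterior if and only if $\nu<d/2$, and part (ii) applies when $\nu>d/2$. For $\nu=3/2$ in the plane the limit is $0.6\,\theta_0$. Part (ii) also covers a point mass at any $\tau>0$. Hence a fixed constant added to the diagonal for numerical stability leads to the same limit $\theta_*$, however small the constant is.

\section{Discussion}\label{sec:disc}

A nugget can safely be included in \eqref{model} if its prior has enough mass near zero. Under Assumption~\ref{a:prior}, the posterior attains the optimal rates at every size of the nugget. The inverse gamma prior behaves well at each fixed $\tau_0>0$, but this behavior is not uniform as $\tau_0\to0$.

Several restrictions remain. First, we take $\nu$ as known and confine $(\theta,\alpha,\beta)$ to a compact set. A small nugget can imitate a change in smoothness, so joint inference on $(\nu,\tau)$ at the boundary is a natural next problem. Second, (R) excludes $d=1$ with $\nu\ge2$. Our bound for clusters of three or more sites then needs the angle between two neighbors, which is not available on a line. Third, the statistical results use $d\le3$ through the equivalence of laws with different $\alpha$. Fourth, we have not evaluated the constant $B$ for $\nu>1$, and we have not examined by simulation how fast the limits are approached.

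\newpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\begin{center}{\bf\Large Supplementary Material}\end{center}

The letters $c,C$ denote positive constants that do not depend on $n$ and may change between occurrences. Inequalities are asserted for large $n$. We write $\preceq$ for the positive semidefinite order, $B_L$ for the open ball of radius $L$ at the origin, and $\Sigma=\theta K_\alpha(S_n)+\tau I$.

\section{Proof of Theorem \ref{thm:post}}\label{S:post}

\subsection{Auxiliary Lemmas}

Call $P=\Ncal(\mu,\Sigma)$ and $P'=\Ncal(\mu',\Sigma')$ \emph{comparable}, with constant $C_0$, if
\[
C_0^{-1}\Sigma'\preceq\Sigma\preceq C_0\Sigma',\quad
\|\Sigma'^{-1/2}\Sigma\Sigma'^{-1/2}-I\|_F\le C_0,\quad
\|\Sigma'^{-1/2}(\mu-\mu')\|\le C_0 .
\]
Up to a change of constant, this relation is symmetric and transitive.

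\begin{lemma}\label{l:comp}
(a) If $P$ and $P'$ are comparable, there are $\epsilon,C>0$ depending only on $C_0$ such that
\[
\EE'(dP/dP')^{1+\epsilon}\le C,\qquad \EE'|\log(dP/dP')|\le C,\qquad P(A)\le CP'(A)^\epsilon\ \text{ for all events }A.
\]
(b) Under Assumption~\ref{a:model}, $\PP_{\theta,\alpha,\tau,\beta}$ and $\PP_{\theta,\alpha',\tau,\beta'}$ are comparable, uniformly over $\Theta$, over $\tau\ge0$ and over all designs.

\noindent(c) If Assumption~\ref{a:weyl} also holds, then it holds for the eigenvalues of $K_\alpha(S_n)$ uniformly in $\alpha$. Moreover, for some $\delta>0$ these eigenvalues satisfy
\begin{equation}\label{weyl2}
\lambda_j\le Cnj^{-\gamma}\quad(1\le j\le n),\qquad \lambda_j\ge cnj^{-\gamma}\quad(1\le j\le\delta n).
\end{equation}
\end{lemma}

\begin{proof}
(a) After a linear change of variables, $P'$ is standard normal and $P=\prod_j\Ncal(\mu_j,1+x_j)$. Suppose that $\epsilon C_0\le1/2$. Then each coordinate contributes $O(x_j^2+\mu_j^2)$ to $\log\EE'(dP/dP')^{1+\epsilon}$, and also to the mean and variance of $\log(dP/dP')$. The last bound follows from H\"older's inequality, after decreasing $\epsilon$.

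(b) Let $[\alpha_-,\alpha_+]$ be the range of $\alpha$. The spectral densities have bounded ratios and decrease in $\alpha$. This gives the first condition, and it gives $0\preceq K_\alpha-K_{\alpha'}\preceq K_{\alpha_-}-K_{\alpha_+}$ on $S_n$ for $\alpha\le\alpha'$. The centered laws with covariances $K_{\alpha_-}$ and $K_{\alpha_+}$ on $[0,1]^d$ are equivalent for $d\le3$ (Zhang 2004, Theorem 2). By the Feldman--H\'ajek theorem, $\|K_{\alpha_+}^{-1/2}(K_{\alpha_-}-K_{\alpha_+})K_{\alpha_+}^{-1/2}\|_F$ is therefore bounded over all designs. The second condition follows, since $\Sigma'\succeq cK_{\alpha_+}$ and the Frobenius norm is monotone on positive semidefinite matrices. The third holds because $\|K_{\alpha_+}^{-1/2}f_l(S_n)\|\le\|f_l\|_{(\alpha_+)}$.

(c) By (b), the quadratic forms of $K_\alpha(S_n)$ and $K_n$ agree within a factor $1\pm\eta$ on a subspace of codimension at most $C\eta^{-2}$. The min--max principle gives the first claim. For \eqref{weyl2}, use Assumption~\ref{a:weyl} with $\epsilon=1/2$, monotonicity in $j$, and $\lambda_1\le\tr K_\alpha(S_n)\le Cn$.
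\end{proof}

Write $\Lambda[x]$ for the sum in \eqref{Lambda} as a function of $x\in\ell^2$.

\begin{lemma}\label{l:taylor}
Let $x,x'$ have norm at most $R$ and entries at least $-1/4$. Then, with $C=C(R)$,
\begin{gather*}
\EE|\Lambda[x]-\Lambda[x']|\le C\|x-x'\|,\qquad
\EE|\Lambda[x+x']-\Lambda[x]-\Lambda[x']|\le C\textstyle\sum_j|x_jx_j'|,\\
\EE\big|\Lambda[x]-\tfrac12\textstyle\sum_jx_j(Z_j^2-1)+\tfrac14\|x\|^2\big|\le C\|x\|_\infty .
\end{gather*}
\end{lemma}

\begin{proof}
We have $2\Lambda[x]=\sum_j(Z_j^2-1)x_j/(1+x_j)-\sum_j\varphi(x_j)$, where $\varphi(x)=\log(1+x)-x/(1+x)=x^2/2+O(|x|^3)$. Apply Taylor's theorem to each term, and bound each random sum by its standard deviation.
\end{proof}

\subsection{Proof of the Theorem}

We follow the testing approach to the Bernstein--von Mises theorem (van der Vaart 1998, Chapter 10). Write $\PP_h$ for the law with local parameter $h$ and $(\alpha,\beta)=(\alpha_0,\beta_0)$. Let $N=N(\tau_0)$, so that $N\to\infty$ and $\tau_0\le nN^{-\gamma}$.

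\medskip\noindent{\sc Step 1: the information is not degenerate.}
By \eqref{weyl2}, $w_j\ge c$ for $j\le\delta N$, and $w_j\le\min\{1,C(n/\tau_0)j^{-\gamma}\}$ for all $j$. Since $\gamma>1$,
\begin{equation}\label{wN}
\textstyle\sum_jw_j\asymp\sum_jw_j^2\asymp N .
\end{equation}
We claim that for each $k\ge0$ there is $c_k>0$ such that
\begin{equation}\label{spread}
\textstyle\sum_{j\notin J}x_j(h)^2\ge c_k\|h\|^2\qquad\text{for all }h\in\RR^2\text{ and all }J\text{ with }|J|\le k.
\end{equation}
Call the left side $y^2$. For $j\ge N/2$ we have $q_j\ge cN^\gamma/n$, so $\|q\|^2\ge cN^{2\gamma+1}/n^2$. For $j\le\delta N$ we have $q_j\le Cj^\gamma/n$. Restricting the sum to $j\le\eta N$, with $\eta\le\delta$ fixed, therefore gives
\[
y\ge c\eta^{1/2}|h_1|-C\eta^{\gamma+1/2}|h_2| .
\]
Assumption~\ref{a:spread} gives $y\ge c_k'|h_2|-|h_1|$. For $\eta$ small relative to $c_k'$, these two inequalities imply \eqref{spread}. The case $k=0$ does not use Assumption~\ref{a:spread}.

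\medskip\noindent{\sc Step 2: one test for all alternatives.}
Let $A_M$ be the event on which $|\sum_jw_j(Z_j^2-1)|\le M\|w\|$ and $|\sum_jq_j(Z_j^2-1)|\le M\|q\|$. Then $\PP_0(A_M^c)\le4/M^2$. Put $z=1/(6\|h\|)$, so that $z\|x\|\le1/4$. On $A_M$ we have $z\sum_jx_j(Z_j^2-1)\le M$. Under $\PP_h$ the $Z_j$ are independent $\Ncal(0,1+x_j)$. By Markov's inequality,
\[
\PP_h(A_M)\le e^M\prod_je^{zx_j}(1+2zx_j+2zx_j^2)^{-1/2}\le Ce^M\prod_j(1+zx_j^2)^{-1/2}.
\]
Here we used $1+2zx_j+2zx_j^2\ge(1+2zx_j)(1+zx_j^2)$, and $e^y(1+2y)^{-1/2}\le e^{2y^2}$ for $|y|\le1/4$. Expand the product and keep the terms of degree $k$. Applying \eqref{spread} to one index at a time gives
\[
\prod_j(1+zx_j^2)\ge\frac{z^k}{k!}\sum_{j_1,\dots,j_k\text{ distinct}}x_{j_1}^2\cdots x_{j_k}^2\ge\frac{(c_k\|h\|/6)^k}{k!}.
\]
Since $k$ is arbitrary, Lemma~\ref{l:comp} yields, over the whole parameter space,
\begin{equation}\label{tail}
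\PP_{\theta,\alpha,\tau,\beta}(A_M)\le C_{k,M}\|h\|^{-k}\qquad\text{for every }k.
\end{equation}

\medskip\noindent{\sc Step 3: contraction.}
Let $L_n(h,\alpha,\beta)$ be the likelihood ratio against $\PP_0$. On the parameter space define
\[
d\mu_n=\{\tau/(\tau_0+1/\|q\|)\}^{a-1}\,dh\,d\alpha\,d\beta .
\]
The posterior is proportional to $L_n\pi_0\,d\mu_n$. With $t_0=\tau_0\|q\|$, the weight equals $\{(t_0+h_2)/(t_0+1)\}^{a-1}$. Hence, uniformly in $t_0\ge0$, for $R\ge1$ and $\eta\le1$,
\[
\mu_n(h\in[\tfrac12,1]^2)\ge c,\qquad \mu_n(\|h\|\le R)\le CR^{a+2},\qquad
\mu_n(\|h\|\le R,\ \tau\|q\|\le\eta)\le C_R\eta^a .
\]
Let $H=\{\|h\|\le R,\ \tau\|q\|>\eta\}$. On $H$ the numbers $1+x_j\ge\min(\theta/\theta_0,\tau/\tau_0)$ are bounded below. All laws indexed by $H$ are therefore comparable with $\PP_0$, with a constant depending on $R$ and $\eta$. The same holds for bounded $h$ with $h_2\ge0$, which proves the contiguity statement in (i).

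Jensen's inequality on $\{h\in[\frac12,1]^2\}$ and Lemma~\ref{l:comp}(a) show that $(\int L_n\pi_0\,d\mu_n)^{-1}=O_P(1)$. By Fubini's theorem and \eqref{tail},
\begin{equation}\label{tail2}
\EE_0\Big[1_{A_M}\int_{H^c}L_n\,d\mu_n\Big]\le C_M/R+C_R\eta^a .
\end{equation}
Choosing $M$, then $R$, then $\eta$ proves (i). The bound \eqref{tail2} also holds with $e^{\Lambda_n}$ in place of $L_n$.

\medskip\noindent{\sc Step 4: factorization.}
Fix $(\alpha,\beta)$ and any sequence $h_n$ in $H$. We show that
\begin{equation}\label{factor}
R_n:=L_n(h_n,\alpha,\beta)e^{-\Lambda_n(h_n)}\to\Lcal(\alpha,\beta)\quad\text{in }\PP_0\text{-probability}.
\end{equation}
Let $W$ be the noise-free surface minus $f^\T\beta_0$, divided by $\sqrt\theta$. Under every $\PP_h$ it is centered Gaussian with covariance $K_{\alpha_0}$. Let $\Lcal_\theta$ be the density, with respect to this law, of the Gaussian law with mean $f^\T(\beta-\beta_0)/\sqrt\theta$ and covariance $K_\alpha$. Then $R_n=\EE_{h_n}[\Lcal_\theta(W)\mid Y_n]$. By the Cameron--Martin formula, $\Lcal_\theta\to\Lcal_{\theta_0}$ in $L^1$ as $\theta\to\theta_0$.

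Given $\epsilon'>0$, choose a bounded continuous function $g$ of finitely many values of $W$ with $\EE|g-\Lcal_{\theta_0}|\le\epsilon'$. Estimate these values by averaging $(Y-f^\T\beta_0)/\sqrt{\theta_0}$ over slowly shrinking balls, and let $\hat g_n$ be the plug-in statistic. By Assumption~\ref{a:model}, $\hat g_n-g\to0$ in probability under both $\PP_{h_n}$ and $\PP_0$. Thus
\[
\EE_{h_n}|R_n-\hat g_n|\le\epsilon'+o(1),\qquad \EE_0|\hat g_n-\Lcal(\alpha,\beta)|\le\epsilon'+o(1).
\]
Since $\PP_0(A)\le C\PP_{h_n}(A)^\epsilon$ for events determined by $Y_n$, \eqref{factor} follows. When $\tau_0=0$, the argument applies to every bounded sequence $h_n$.

Let $U_n=|L_n-e^{\Lambda_n}\Lcal|$. By \eqref{factor} and dominated convergence, $\EE_0\int_H\min(U_n,1)\,d\mu_n\to0$. Lemma~\ref{l:comp} bounds the $(1+\epsilon)$th moments of $L_n$ and $e^{\Lambda_n}$ on $H$. By Fatou's lemma it also bounds that of $\Lcal$. Hence $\int_HU_n^{1+\epsilon}d\mu_n=O_P(1)$, and H\"older's inequality gives $\int_HU_n\,d\mu_n=o_P(1)$. On $H$ we have $\theta-\theta_0\to0$ and $\tau-\tau_0\to0$ uniformly, so $\pi_0$ may be evaluated at $(\theta_0,\alpha,\tau_0,\beta)$. Together with Step 3, this proves (ii).

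For (iii), note that $\max_jw_j/\|w\|\to0$ by \eqref{wN}. On $A_M$ the quadratic function is at most $M\|h\|-c\|h\|^2$, by \eqref{spread}. The same argument now applies, with the last bound of Lemma~\ref{l:taylor} in place of \eqref{factor}. \qed

\section{Proof of Theorem \ref{thm:test}}

By Lemma~\ref{l:comp}, $(\alpha_0,\beta_0)$ may be any reference point, and it suffices to bound the errors at this point. Let $\bar q=n^{-1}\sum_j\lambda_j^{-1}$ and $a_j=\lambda_j^{-1}-\bar q$, and write $\|a\|^2=\sum_ja_j^2$. By \eqref{spread} with $k=0$ and $\tau_0=0$, we have $\|a\|\ge c/\varsigma_n$. Hence $\bar q\le C\|a\|/\sqrt n$. Define
\[
T=\|a\|^{-1}\textstyle\sum_ja_j\lambda_j^{-1}\{\psi_j^\T(Y_n-F_n\beta_0)\}^2 .
\]
Under $\PP_{\theta,\alpha_0,\tau,\beta_0}$, with independent $\chi_1^2$ variables $\chi_j$,
\[
T=(\theta+\tau\bar q)\frac{\sum_ja_j\chi_j}{\|a\|}+\tau\|a\|V,\qquad V=\frac{\sum_ja_j^2\chi_j}{\|a\|^2}.
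\]
The first fraction has mean $0$ and variance $2$. Also $\Pr(V\le\eta)\le e\,\EE e^{-V/\eta}\le e(1+2/\eta)^{-1/2}$. So $T=O_P(1)+\tau\|a\|\{V+O_P(n^{-1/2})\}$ uniformly, and the test that rejects when $T>(\tau_n/\varsigma_n)^{1/2}$ has the stated errors.

Conversely, $\|\tau_n\theta^{-1}K_\alpha(S_n)^{-1}\|_F\le C\tau_n/\varsigma_n$. The two laws are therefore comparable when $\tau_n=O(\varsigma_n)$, and their Kullback--Leibler divergence is at most $C(\tau_n/\varsigma_n)^2$. \qed

\section{Proof of Theorem \ref{thm:edge}}

Let $m=n^{1/d}$ and rescale the sites to $x_i=m\bfs_i$. The matrix $m^{2\nu}K_n$ has entries $K_{\alpha_0/m}(x_i-x_j)$. Its inverse $Q$ satisfies
\begin{equation}\label{var}
y^\T Qy=\min\{\|g\|_{(\alpha_0/m)}^2:\ g(x_i)=y_i\text{ for all }i\},\qquad
\Ecal(g)\le\|g\|^2_{(\alpha_0/m)}\le\|g\|^2_{(1)} .
\end{equation}
We need the largest eigenvalues of $Q$.

Write $s=l+\sigma$, with $l$ an integer and $0\le\sigma<1$. For an open set $U$, let $\Ecal_U(g)$ be a constant multiple of
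\[
\int_U\|\nabla^lg\|^2\quad(\sigma=0),\qquad\qquad
\int_U\!\int_U\frac{\|\nabla^lg(x)-\nabla^lg(y)\|^2}{\|x-y\|^{d+2\sigma}}\,dx\,dy\quad(\sigma>0),
\]
with the constant chosen so that $\Ecal_{\RR^d}=\Ecal$. This form is superadditive over disjoint sets. On a ball or a cube, its null space consists of the polynomials of degree at most $l'=\lceil s\rceil-1$. Fix a smooth function $0\le\chi\le1$ that is supported in $B_{1/2}$ and equals one near the origin. Put $\chi_L=\chi(\cdot/L)$.

\subsection{A Diagonal Upper Bound for the Precision Matrix}

Let $r_{i,1}\le r_{i,2}\le\cdots$ be the distances from $x_i$ to the other sites, each capped at $1$.

\begin{lemma}\label{l:diag}
There are functions $\phi_i$ with $\phi_i(x_j)=1\{i=j\}$, and numbers $D_i$, such that $\|\sum_iy_i\phi_i\|_{(1)}^2\le\sum_iD_iy_i^2$ for all $y$. In particular, $Q\preceq\diag(D_i)$. Under (S), $D_i\le C$. Under (R), there is $t_1>\kappa$ such that
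\begin{equation}\label{moment}
\EE[D_i^t;\ r/2<r_{i,1}\le r]\le Cr^dv(r)^{-t}\qquad(0<t\le t_1,\ 0<r\le1).
\end{equation}
\end{lemma}

\begin{proof}
Each $\phi_i$ will be supported in $x_i+B_1$. The squared norm $\|g\|^2_{(1)}$ is equivalent to $\|g\|_{H^l}^2$, plus, if $\sigma>0$, the double integral above restricted to $\|x-y\|\le1$. The functions $\phi_i$ that contribute to any of these integrands at a given point have centers within distance $3$ of one another. By the Cauchy--Schwarz inequality we may take $D_i=CN_i\|\phi_i\|_{(1)}^2$, where $N_i$ counts the sites within distance $3$ of $x_i$. Under (S), translates of one fixed bump give $D_i\le C$.

Now assume (R). Move $x_i$ to the origin and drop the index $i$. Let $z_1,z_2,\dots$ be the other sites in order of distance. We use the scaling bound $\|g(\cdot/\varrho)\|_{(1)}^2\le\varrho^{-2\nu}\|g\|_{(1)}^2$ for $\varrho\le1$.

\smallskip\noindent{\sc Case 1: $\nu\le1$.} The minimal interpolant with $g(0)=1$ and $g(z_1/r_2)=0$ has $\|g\|_{(1)}^2\le2/v(r_1/r_2)$. Take $\phi=(\chi g)(\cdot/r_2)$. Then
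\[
\|\phi\|_{(1)}^2\le Cr_2^{-2\nu}/v(r_1/r_2)\le C(1+|\log r_2|)/v(r_1).
\]

\noindent{\sc Case 2: $\nu>1$.} Let $k=\lfloor\nu\rfloor$ and $\varrho=r_{k+1}$. Take
\[
\phi(x)=\chi(x/\varrho)\prod_{j\le k:\ \|z_j\|<1}\big(1-x^\T z_j/\|z_j\|^2\big).
\]
As a polynomial in $x/\varrho$, the product has coefficients at most $C\prod_{j\le k}(\varrho/r_j)$. Hence
\begin{equation}\label{card}
\|\phi\|_{(1)}^2\le Cr_1^{-2}\cdots r_k^{-2}\,r_{k+1}^{-2(\nu-k)} .
\end{equation}
For $\nu<2$ this is enough.

For $\nu\ge2$ we have $k\ge2$ and $d\ge2$, and we improve \eqref{card} when $r_2<1$. Let $\vartheta$ be the angle between $z_1$ and $z_2$. There is an affine function that equals $1$ at the origin, vanishes at $z_1$ and $z_2$, and has gradient of norm
\[
\|z_1-z_2\|/(r_1r_2\sin\vartheta)\le2/(r_1\sin\vartheta).
\]
Using it in place of the first two factors multiplies the bound \eqref{card} by $C\{r_2/(\varrho\sin\vartheta)\}^2$. The better of the two functions therefore satisfies \eqref{card} with the extra factor $\{r_2/(\varrho\sin\vartheta)\}^{2\zeta}$, for any $\zeta\in(0,1)$. Choose $\zeta$ so that $\nu-k+\zeta<1$ and $2\zeta\kappa<d-1$. Distribute the gain by $r_2^{2\zeta}\le\prod_{j=2}^kr_j^{2\zeta/(k-1)}$.

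\smallskip
In every case we have shown that, for some fixed $k\ge1$ and some $b<d/\kappa$,
\[
v(r_1)\|\phi\|_{(1)}^2\le C(\sin\vartheta)^{-2\zeta}\prod_{j=2}^{k+1}r_j^{-b},
\]
where the angular factor is present only if $\nu\ge2$ and $r_2<1$. Choose $t_1>\kappa$ with $bt_1<d$, and also with $2\zeta t_1<d-1$ if $\nu\ge2$.

Bound the expectation in \eqref{moment} by summing over all ordered choices of those of $z_1,\dots,z_{k+1}$ that lie in $B_1$. There are at most $n^j$ choices of $j$ sites, and their joint density is at most $(C/n)^j$. Given these sites, $N_i$ has bounded moments of every order. The integrals over $z_2,\dots,z_j$ are finite by the choice of $t_1$, and the integral over $\|z_1\|\le r$ contributes $Cr^d$. The case $j=0$ occurs only when $r=1$.
\end{proof}

Summing \eqref{moment} over dyadic $r$ and using the regular variation of $v$ gives
\begin{equation}\label{moment2}
\EE D_i^t\le C\quad(0<t<\kappa),\qquad
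\EE[D_i^t;\ r_{i,1}>r]\le Cr^dv(r)^{-t}\quad(\kappa<t\le t_1).
\end{equation}

\subsection{The Energy of a Close Pair}

Let $\Pcal$ be a homogeneous Poisson process of any intensity, let $e$ be a unit vector, and define $\Upsilon$ from them as in the main text. Call $g$ \emph{$r$-admissible} if $g(re)=-g(0)=v(r)^{1/2}/2$ and $g=0$ on $\Pcal\cap B_L$. The next lemma is a form of the screening effect in kriging (Stein 2002).

\begin{lemma}\label{l:local}
There are variables $\Upsilon_L^-$ and $\Upsilon_L^+$, determined by $e$ and $\Pcal\cap B_L$, that both tend to $\Upsilon>0$ almost surely as $L\to\infty$, and that have the following properties as $r\to0$.
\begin{itemize}
\item[(a)] Every family of $r$-admissible $g_r\in H^s(B_L)$ has $\liminf\Ecal_{B_L}(g_r)\ge\Upsilon_L^-$.
\item[(b)] Some family of $r$-admissible $g_r$, supported in $B_L$ and bounded in $H^s$, has $\limsup\Ecal(g_r)\le\Upsilon_L^+$.
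\end{itemize}
\end{lemma}

\begin{proof}
We first note that for $L>0$ and $g\in H^s(B_L)$,
\begin{equation}\label{cut}
\Ecal(\chi_Lg)^{1/2}\le\Ecal_{B_L}(g)^{1/2}+C_L\|g\|_{H^{l'}(B_L)},\qquad C_L=O(L^{l'-s})\text{ as }L\to\infty.
\end{equation}
Indeed, expand $\nabla^l(\chi_Lg)$ by the Leibniz rule. The terms in which $\chi_L$ is differentiated have norm $O(L^{-1})\|g\|_{H^{l'}(B_L)}$, in $L^2$ if $\sigma=0$ and in $H^1$ if $\sigma>0$. For the term $\chi_L\nabla^lg$, use $0\le\chi_L\le1$. If $\sigma>0$, use also $\int|\chi_L(x)-\chi_L(y)|^2\|x-y\|^{-d-2\sigma}dx\le CL^{-2\sigma}$.

Set $\Upsilon_L^-=0$ if a nonzero polynomial of degree at most $l'$ vanishes on $\Pcal\cap B_L$. Almost surely this does not happen for large $L$. Otherwise $\Ecal_{B_L}^{1/2}$ is equivalent to the $H^s(B_L)$ norm on the functions that vanish on $\Pcal\cap B_L$. In proving (a) we may then assume that $g_r$ converges weakly to some $g$. Fix $\varrho<L$ such that $B_\varrho\cap\Pcal=\emptyset$.

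\smallskip\noindent{\sc Case 1: $\nu\le1$.} Let $k_r=\{K_1(\cdot-re)-K_1(\cdot)\}/v(r)^{1/2}$. Then $\|k_r\|_{(1)}=1$ and $k_r(re)=-k_r(0)=v(r)^{1/2}/2$. Also $\langle k_r,\phi\rangle_{(1)}=\{\phi(re)-\phi(0)\}/v(r)^{1/2}$. This tends to zero for smooth $\phi$ because $r^2/v(r)\to0$, so $k_r\to0$ weakly. By \eqref{cut} and Rellich's theorem, the functions $\chi_\varrho k_r$ prove (b) with $\Upsilon_L^+=1$.

For (a), let $\tilde g_r=\chi_L(g_r-g)$. Then $\langle k_r,\tilde g_r\rangle_{(1)}\to1$, so $\liminf\|\tilde g_r\|_{(1)}\ge1$. Since $\tilde g_r$ is bounded in $H^s$ and tends to zero in $L^2$, also $\liminf\Ecal(\tilde g_r)\ge1$. By \eqref{cut}, $\liminf\Ecal_{B_L}(g_r-g)\ge1$. Weak convergence gives $\Ecal_{B_L}(g_r)=\Ecal_{B_L}(g_r-g)+\Ecal_{B_L}(g)+o(1)$. So (a) holds with $\Upsilon_L^-=1$.

\smallskip\noindent{\sc Case 2: $\nu>1$.} Now $H^s(B_L)$ embeds compactly in $C^1(\bar B_L)$. Consider the constraints $g(0)=0$, $\partial_eg(0)=1$ and $g=0$ on $\Pcal\cap B_L$. Let $\Upsilon_L^->0$ be the minimum of $\Ecal_{B_L}$ under these constraints. The weak limit $g$ satisfies them, so (a) follows from lower semicontinuity.

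Let $\Upsilon_L^+$ be $1/L$ plus the infimum of $\Ecal$ under the same constraints, over functions supported in $B_L$. If $g$ is such a function, then $\{r/g(re)\}g-(r/2)\chi_\varrho$ is $r$-admissible for small $r$ and tends to $g$ in $H^s$. This proves (b).

Clearly $\Upsilon_L^+\to\Upsilon$ and $\Upsilon_L^-\le\Upsilon$. For the reverse inequality we use the following case of Theorem 4.1 of Arcang\'eli et al.\ (2007). There are $\delta_0,C>0$ such that, if $g\in H^s(B_1)$ vanishes on a set of fill distance $\delta\le\delta_0$, then
\[
\|\nabla^jg\|_{L^2(B_1)}\le C\delta^{s-j}\Ecal_{B_1}(g)^{1/2}\qquad(0\le j\le l').
\]
By scaling, the same holds on $B_L$ when $\delta\le\delta_0L$. Almost surely, the fill distance of $\Pcal\cap B_L$ in $B_L$ is $O(\log L)$. So the minimizer $g$ that defines $\Upsilon_L^-$ has $\|g\|_{H^{l'}(B_L)}=O\{(\log L)^s\}$. The function $\chi_Lg$ competes in \eqref{Ups}, and \eqref{cut} gives $\Upsilon^{1/2}\le(\Upsilon_L^-)^{1/2}+o(1)$.
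\end{proof}

\subsection{Proof of the Theorem}

\noindent{\sc Step 1: the close pairs.}
Fix $A,L>0$. Call a pair $i<j$ \emph{close} if $\|x_i-x_j\|\le A/m$. Mark it by $\bfs_i$, by $z=m(x_j-x_i)$, and by the other sites in $x_i+B_L$, translated to the origin. This marked process converges in total variation to a Poisson process. In the limit, $(\bfs,z)$ has intensity $\frac12\rho(\bfs)^2\,d\bfs\,dz$ on $[0,1]^d\times B_A$, and the third marks are independent Poisson processes of intensity $\rho(\bfs)$ on $B_L$.

This is the limit theorem of Silverman and Brown (1978) with marks added. To check it, consider the $k$th factorial moment measure. A connected group of $j\ge3$ sites joined by close pairs has expected count $O(n^{2-j})$, so overlapping pairs contribute $o(1)$. Pairs within distance $2L$ of each other or of the boundary also contribute $o(1)$. For the other $k$-tuples, the density converges pointwise to the product density. This follows from the continuity of $\rho$ and the Poisson limit for multinomial counts in $k$ disjoint balls. The total masses converge too. Scheff\'e's lemma and inclusion--exclusion give the claim.

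We may therefore couple the marked process so that it equals its limit with probability tending to one. Its finitely many pairs are then disjoint, and their mutual distances are of order $m$.

\medskip\noindent{\sc Step 2: the form $Q$ on the close pairs.}
For a close pair $\pi=(i,j)$, let $r_\pi=\|x_i-x_j\|$, and let $y_\pi$ be the unit vector with entries $-2^{-1/2}$ at $i$ and $2^{-1/2}$ at $j$. Let $P$ be the projection onto the span of these vectors. For $y=\sum_\pi c_\pi y_\pi$ we claim that
\begin{equation}\label{bracket}
\sum_\pi\frac{2c_\pi^2}{v(r_\pi)}\{\Upsilon^-_{L,\pi}-o(1)\}\le y^\T Qy\le
\sum_\pi\frac{2c_\pi^2}{v(r_\pi)}\{\Upsilon^+_{L,\pi}+o(1)\}.
\end{equation}
The lower bound follows from \eqref{var}, superadditivity over the balls $x_i+B_L$, and Lemma~\ref{l:local}(a). For the upper bound, interpolate $y$ by $\sum_\pi c_\pi\{2/v(r_\pi)\}^{1/2}g_\pi$, with $g_\pi$ from Lemma~\ref{l:local}(b). The cross terms in $\Ecal$ tend to zero because the distances between the supports diverge. Also $\|g\|^2_{(\alpha_0/m)}\le\Ecal(g)+o(1)\|g\|^2_{(1)}$ by \eqref{norm}.

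We have $v(1/m)/v(r_\pi)\to\|z_\pi\|^{-d/\kappa}$. Let $n\to\infty$ and then $L\to\infty$ in \eqref{bracket}. The nonzero eigenvalues of $v(1/m)PQP$ then converge in distribution to the points
\begin{equation}\label{points}
2\Upsilon_\pi\|z_\pi\|^{-d/\kappa},\qquad\|z_\pi\|\le A .
\end{equation}
For $\nu>1$, scaling in \eqref{Ups} shows that intensity $\rho(\bfs)$ multiplies $\Upsilon$ by $\rho(\bfs)^{(2\nu-2)/d}$ in law. Without the restriction $\|z\|\le A$, the mean number of points above $x$ is therefore $Bx^{-\kappa}$.

We have $B>0$ because $\Upsilon>0$. The number of eigenvalues of $v(1/m)PQP$ above $1$ is at most $\#\{i:v(1/m)D_i>1\}$. By \eqref{moment2}, the mean of this count is at most
\[
n\Pr(r_{1,1}\le1/m)+nv(1/m)^{t_1}\EE[D_1^{t_1};\ r_{1,1}>1/m]\le C,
\]
with $C$ independent of $A$. Fatou's lemma gives $B<\infty$. In decreasing order, the unrestricted points thus have the law of $(B^{1/\kappa}/\xi_j)_j$. This sequence lies in $\ell^t$ for $t>\kappa$, and the ordered points \eqref{points} tend to it in $\ell^t$ as $A\to\infty$.

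\medskip\noindent{\sc Step 3: the remainder.}
If $Py=0$, then $y_i=y_j$ on each close pair. Interpolate $y$ by using $\phi_i$ at the sites outside the close pairs. For each close pair, use one bump that equals $1$ at both of its sites and $0$ at all other sites. By Step 1, these bumps have norm $O_P(1)$. Let $\|\cdot\|_t$ denote the Schatten norm and put $t'=\min(t,t_1)$. Then
\[
v(1/m)\|(I-P)Q(I-P)\|_t\le2\Big(v(1/m)^{t'}\sum_{i:\,r_{i,1}>A/m}D_i^{t'}\Big)^{1/t'}+o_P(1).
\]
By \eqref{moment2}, the mean of the expression in parentheses has upper limit at most $CA^{d(1-t'/\kappa)}$, which tends to zero as $A\to\infty$.

By Mirsky's inequality, the singular values of $Q^{1/2}$ and $Q^{1/2}P$ differ in $\ell^{2t}$ by at most $\|(I-P)Q(I-P)\|_t^{1/2}$. Letting $n\to\infty$ and then $A\to\infty$, we conclude that the eigenvalues of $v(1/m)Q$ converge in distribution in $\ell^t$ to $(B^{1/\kappa}/\xi_j)_j$. Since $Q=m^{-2\nu}K_n^{-1}$, this is the theorem. \qed

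\section{Proof of Proposition \ref{prop:design}}

Put $\rho=1$ for stratified designs. Let $\|g\|_n^2=n^{-1}\sum_ig(\bfs_i)^2$ and $\|g\|_\rho^2=\int g^2\rho$. Relative to $\|g\|^2_{(\alpha_0)}$, the first form has eigenvalues $\lambda_j/n$. The second has the eigenvalues $\mu_j$ of the integral operator with kernel $K_{\alpha_0}$ on $L^2(\rho)$. For a bounded, compactly supported weight $\rho$, these satisfy $\mu_j\sim c_Wj^{-\gamma}$ with $c_W>0$ (Widom 1963).

Fix a small $\epsilon>0$ and divide $[0,1]^d$ into $J$ congruent dyadic cubes. On a cube $U$, let $\pi_Ug$ be the $L^2$ projection of $g$ onto the polynomials of degree at most $l'$. The Sobolev and Poincar\'e inequalities and scaling give
\[
\sup_U|g-\pi_Ug|^2\le CJ^{1-\gamma}\Ecal_U(g).
\]
Call $U$ \emph{good} if $\|\phi1_U\|_n$ is within a factor $1\pm\epsilon$ of $\|\phi1_U\|_\rho$ for all such polynomials $\phi$. A good cube contains at most $Cn/J$ sites.

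On each bad cube, require that $g$ vanish at the sites and that $\pi_Ug=0$. Let $k$ be the total number of these linear constraints. On the resulting subspace, summing over the cubes gives
\[
\big|\|g\|_n-\|g\|_\rho\big|\le\epsilon\|g\|_\rho+CJ^{-\gamma/2}\|g\|_{(\alpha_0)} .
\]
By the min--max principle, for $j>k$,
\[
(1-\epsilon)\mu_{j+k}^{1/2}-CJ^{-\gamma/2}\le(\lambda_j/n)^{1/2}\le(1+\epsilon)\mu_{j-k}^{1/2}+CJ^{-\gamma/2}.
\]
Choose $J$ with $j/\epsilon\le J\le2^dj/\epsilon$. If $k\le\epsilon^2J$ and $j$ is large, then $\lambda_jj^\gamma/(c_Wn)=1+O(\epsilon^{1/2})$.

For a stratified design, the empirical sums are Riemann sums, so all cubes are good once $n/J$ is large. Under (R), Bernstein's inequality shows that a cube is bad with probability at most $C_\epsilon e^{-c_\epsilon n/J}$. The Cauchy--Schwarz and Markov inequalities then give $\Pr(k>\epsilon^2J)\le C_\epsilon(n/J)e^{-c_\epsilon n/(2J)}$. The sum of these bounds over dyadic $J\le\delta'n$ tends to zero with $\delta'$. So each instance of Assumption~\ref{a:weyl} holds with probability as close to one as desired.

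The ratio in Assumption~\ref{a:spread} is nondecreasing in $\tau_0$, because $q_i/q_j$ is nondecreasing in $\tau_0$ for $i<j$. It therefore suffices to take $\tau_0=0$. Under (R) with $\kappa<2$, Theorem~\ref{thm:edge} shows that the ratio converges in distribution to a positive variable. In the other cases it tends to one, by \eqref{flat} below, whose proof does not use Assumption~\ref{a:spread}.

Under (R) there are countably many conditions to meet. Give the $i$th a failure probability of at most $\eta2^{-i}$, and impose it only for $n$ beyond a threshold that depends on $i$. This defines the required sets of designs. A limit that holds along every sequence from these sets holds uniformly on them. \qed

\section{Proof of Theorem \ref{thm:limit}}

\noindent{\sc Step 1: part (i).}
We have $\varsigma_n=n^{-2\nu/d}(\tr Q^2)^{-1/2}$. By \eqref{weyl2}, half of the eigenvalues of $Q$ exceed a positive constant. Under (S), and under (R) with $\kappa>2$, Lemma~\ref{l:diag} and \eqref{moment2} then give $\tr Q\asymp\tr Q^2\asymp n$ in probability. Under (R) with $\kappa<2$, Theorem~\ref{thm:edge} gives $b_n/\varsigma_n\Rightarrow(\sum_j\xi_j^{-2})^{1/2}$.

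Now let $\kappa=2$ under (R), so that $v(r)\asymp r^{d/2}$. With probability tending to one, all $r_{i,1}$ exceed $n^{-2}$. Hence \eqref{moment} gives $\tr Q^2=O_P(n\log n)$.

For the lower bound, divide $[0,m]^d$ into dyadic cubes of side $r$, where $n^{-1/2}\le r^d\le1$. The number $J$ of cubes with at least two sites has mean of order $nr^d$. Its variance is at most its mean, because multinomial counts are negatively associated. So $J\ge cnr^d$ for all such $r$, with probability tending to one. One pair from each of these cubes gives $J$ orthonormal difference vectors $y$ with $y^\T Q^{-1}y\le Cr^{d/2}$. By Ky Fan's principle, the $J$ smallest eigenvalues of $Q^{-1}$ sum to at most $CJr^{d/2}$. Thus the $j$th smallest is at most $C(j/n)^{1/2}$ for $\sqrt n\le j\le cn$, and $\tr Q^2\ge cn\log n$. This proves (i).

For $\kappa\ge2$, Theorem~\ref{thm:edge} gives $\|Q\|_{\rm op}=O_P(n^{1/\kappa})$ under (R). Therefore
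\begin{equation}\label{flat}
\max_jq_j/\|q\|\to0\quad\text{under (S), and in probability under (R) with }\kappa\ge2 .
\end{equation}

\medskip\noindent{\sc Step 2: the posterior.}
At $\tau_0=0$ we have $w_j=1$. The cosine of the angle between $w$ and $q$ is $c_n=\tr Q/(n\tr Q^2)^{1/2}$, and \eqref{spread} keeps it away from $1$.

Under (S), and under (R) with $\kappa>2$, Step 1 shows that $c_n$ is bounded away from zero in probability. In the approximation of Theorem~\ref{thm:post}(iii), $h_2$ is positive and of order one, and $h_1$ given $h_2$ is $\Ncal(\Delta_n-c_nh_2,2)$. The posterior probability of $\{h_1<\Delta_n\}$ therefore does not tend to $1/2$. This proves the ``only if'' part of (iv).

Under (R) with $\kappa\le2$ we have $c_n\to0$. For $\kappa=2$ this holds because $\tr Q=O_P(n)$. For $\kappa<2$ it follows from $\tr Q\le n^{1-1/t}\|Q\|_t$ and Theorem~\ref{thm:edge}, with $\max(\kappa,1)<t<2$. Lemma~\ref{l:taylor} then gives, for bounded $h$,
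\begin{equation}\label{split}
\Lambda_n(h)=\tfrac12h_1\Delta_n-\tfrac14h_1^2+\Lambda_n(0,h_2)+o_P(1).
\end{equation}
The integration argument in Steps 3 and 4 of Section~\ref{S:post} now gives the ``if'' part of (iv).

Let $\kappa<2$. At $h_1=0$ and $\tau=\theta_0b_nu$ we have $x_j=ub_n/\lambda_j$. The $Z_j$ are independent of the design. By Skorokhod's representation, we may assume that the convergence in Theorem~\ref{thm:edge} is almost sure in $\ell^2$ and that $Z_{n+1-j}=Z_j'$. Lemma~\ref{l:taylor} gives $\Lambda_n(0,ub_n/\varsigma_n)\to\Lambda(u)$ in probability. The tail bound \eqref{tail} passes to the limit by Fatou's lemma. The same integration argument proves the first claim of (iii).

\medskip\noindent{\sc Step 3: the likelihood ratio statistic.}
We pass from integrals to suprema in the manner of Ibragimov and Has'minskii (1981). Let $\ell_n=\log L_n$. At $\tau_0=0$ we have $\Sigma\succeq cK_n$ on the whole parameter space. Hence each derivative $\dot\Sigma$ with respect to $h_1$, $h_2$ or $\alpha$ has $\|\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}\|_F\le C$. For $\alpha$ this uses $0\preceq-\partial_\alpha K_\alpha\preceq C(K_{\alpha_-}-K_{\alpha_+})$, which is clear from the spectral densities.

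Under $\PP_0$, the vector $\Sigma^{-1/2}(Y_n-F_n\beta)$ has bounded mean. Its covariance $V$ satisfies $V\preceq CI$ and $\|V-I\|_F\le C(1+\|h\|)$. The gradient of $\ell_n$ in $(h,\alpha,\beta)$ is a quadratic polynomial in this vector, so its $L^k$ norm is at most $C_k(1+\|h\|)$ for every $k$.

Divide the range of $h$ into rectangles with sides between $1$ and $2$. Call the product of such a rectangle with the range of $(\alpha,\beta)$ a cell. By Morrey's inequality, the $\frac12$-H\"older constant of $\ell_n$ on a cell at distance $R$ from the origin has $L^k$ norm at most $C_k(1+R)$. Suppose that this constant is at most $R^2$ and that $\ell_n\ge-1$ somewhere on the cell. Then the Lebesgue integral of $L_n$ over the cell is at least $cR^{-4(p+3)}$. By \eqref{tail} and Markov's inequality,
\[
\PP_0\big(A_M\cap\{\textstyle\sup_{\rm cell}\ell_n\ge-1\}\big)\le C_{k,M}R^{-k}\qquad\text{for every }k.
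\]
These bounds are summable over the cells, and $\ell_n(0,\alpha_0,\beta_0)=0$. So with high probability both maxima in $\mathrm{LR}_n$ are attained at bounded $h$.

On bounded sets, the H\"older bound makes \eqref{factor} uniform:
\[
\ell_n(h,\alpha,\beta)=\Lambda_n(h)+\ell_n(0,\alpha,\beta)+o_P(1).
\]
It does the same for the approximations of $\Lambda_n$ above. Consequently
\[
\mathrm{LR}_n=2\sup_{h_1,\ h_2\ge0}\Lambda_n(h)-2\sup_{h_1}\Lambda_n(h_1,0)+o_P(1).
\]
Under (R) with $\kappa<2$, \eqref{split} gives the limit $2\sup_u\Lambda(u)$. When \eqref{flat} holds, maximizing the quadratic gives $\mathrm{LR}_n=\max(T_n,0)^2+o_P(1)$. Here $T_n=\sum_ja_j(Z_j^2-1)/(2\sum_ja_j^2)^{1/2}$ and $a_j=q_j-n^{-1}\sum_iq_i$. By \eqref{spread}, \eqref{flat} and Lindeberg's theorem, $T_n\Rightarrow\Ncal(0,1)$. This completes (ii) and (iii). \qed

\section{Proof of Theorem \ref{thm:prior}}

In this section $u=\tau n^{2\nu/d}$, so that $\Pi(u\le u_1)=\exp\{-G(nu_1^{-d/(2\nu)})\}$. Fix $t\in(0,1]$ with $t<\kappa$. If $\nu<d/2$, then $\kappa>1$ and we take $t=1$. By Proposition~\ref{prop:design}, Lemma~\ref{l:diag} and \eqref{moment2}, we may restrict attention to designs that satisfy Assumption~\ref{a:weyl} and $\tr Q^t\le Cn$. Statements about the data hold with probability tending to one.

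\medskip\noindent{\sc Step 1: evidence lower bound.}
As in Li, Sun and Zhu (2022), we integrate over a polynomially small neighborhood. Let $\theta_0\le\theta\le\theta_0+1/n$, $\alpha_0-1/n\le\alpha\le\alpha_0$ and $\|\beta-\beta_0\|\le1/n$. Then $\theta_0K_n\preceq\Sigma\preceq(1+C/n)(\theta_0K_n+\tau I)$. On the event $\sum_jZ_j^2\le2n$, this gives
\[
\log L_n\ge-C-\tfrac12\textstyle\sum_j\log\{1+\tau/(\theta_0\lambda_j)\}.
\]
By the inequality $1+x\le(1+x^t)^{1/t}$ and Jensen's inequality, for every $u_1>0$,
\begin{equation}\label{elbo}
\int L_n\,d\Pi\ge n^{-C}\,\Pi(u\le u_1)\,(1+Cu_1^t)^{-n/(2t)} .
\end{equation}
For deterministic sets $E_n$, Markov's inequality gives $\int_{E_n}L_n\,d\Pi\le n\Pi(E_n)$. So $E_n$ has negligible posterior mass if $n\Pi(E_n)$ is negligible relative to the right side of \eqref{elbo}.

The set $\{\tau>\sqrt n\}$ is also negligible. On it the density of the data is at most $n^{-n/4}$. For $\tau$ in any compact subset of $(0,\infty)$, the density is at least $\exp\{-O_P(n)\}$.

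\medskip\noindent{\sc Step 2: sufficiency in (i).}
Suppose that $G(x)/x\to0$. Taking $u_1$ small in \eqref{elbo} shows that the evidence is at least $e^{-\epsilon n}$, for every $\epsilon>0$. Fix $\epsilon'\in(0,1)$, and consider the event
\[
A=\Big\{\textstyle\sum_{j\le n}Z_j^2\le(1+\epsilon'/2)n,\quad\sum_{j\le\eta n}Z_j^2\ge(1-\epsilon'/4)\eta n\Big\}.
\]
Then $\PP_0(A)\to1$. Under $\PP_{\theta,\alpha_0,\tau,\beta_0}$, the variance of $Z_j$ is $(\theta+\tau/\lambda_j)/\theta_0$. We use \eqref{weyl2} in three cases.
\begin{itemize}
\item If $\theta\ge(1+\epsilon')\theta_0$, all variances are at least $1+\epsilon'$.
\item If $u\ge C_1$, with $C_1$ large, half of the variances are at least $4$.
\item If $u<C_1$ and $\theta\le(1-\epsilon')\theta_0$, the variances for $j\le\eta n$ are at most $1-\epsilon'+CC_1\eta^\gamma$. This is at most $1-\epsilon'/2$ for small $\eta$.
\end{itemize}
In each case a chi-square tail bound shows that $A$ has probability at most $e^{-cn}$. By Lemma~\ref{l:comp}, the same holds for all $(\alpha,\beta)$ with a smaller $c$. Thus $\EE_0[1_A\int_{|\theta/\theta_0-1|\ge\epsilon'}L_n\,d\Pi]\le e^{-cn}$, and consistency follows.

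\medskip\noindent{\sc Step 3: the score for $\theta$.}
Let $\Omega=\theta K_\alpha(S_n)\Sigma^{-1}$, $N=N(\tau)$ and $\varrho=\tr\Omega^2/\tr\Omega$. Let $\omega_j$ be the eigenvalues of $\Omega$. As in \eqref{wN}, $\tr\Omega\asymp N$. We claim that, uniformly over $\Theta$ and $n^{-\gamma}\le\tau\le\sqrt n$,
\begin{equation}\label{score}
2\theta\,\partial_\theta\log L_n=\tr\Omega\,\big\{\varrho\,\theta_0/\theta-1+O(N^{-1/2}\log n)\big\}.
\end{equation}
Under $\PP_{\theta_0,\alpha,0,\beta}$, the left side equals $(\theta_0/\theta)\sum_j\omega_j^2\chi_j-\tr\Omega$, with independent $\chi_1^2$ variables $\chi_j$. Since $N\ge n^c$, Bernstein's inequality shows that \eqref{score} fails at a given parameter with probability at most $2e^{-c\log^2n}$. Lemma~\ref{l:comp} gives a bound of the same form under $\PP_0$. On the event $\|Y_n\|\le n$, the score and the traces have derivatives bounded by a power of $n$. A union bound over a polynomially fine net proves \eqref{score}.

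We need two facts about $\varrho$. First, for $\delta N/2\le j\le\delta N$, \eqref{weyl2} gives $\omega_j\ge c$ and $1-\omega_j\ge c\min(u,1)$. Hence
\begin{equation}\label{rho1}
1-\varrho=\textstyle\sum_j\omega_j(1-\omega_j)\big/\sum_j\omega_j\ge c\min(u,1).
\end{equation}
Second, suppose that $u\to\infty$ and $\tau\le\sqrt n$. Then $N\to\infty$ and $N/n\to0$. By Lemma~\ref{l:comp}(c), $\omega_j=\{1+(j/N)^\gamma/(c_W\theta)\}^{-1}+o(1)$ for $j/N$ in compact subsets of $(0,\infty)$. Dominated convergence, justified by \eqref{weyl2}, gives
\begin{equation}\label{rho2}
\varrho\to\frac{\int_0^\infty(1+x^\gamma)^{-2}dx}{\int_0^\infty(1+x^\gamma)^{-1}dx}=1-\frac1\gamma=\frac{2\nu}{2\nu+d},
\end{equation}
uniformly over $\Theta$. The value of the ratio follows by integration by parts.

Suppose that, for given $(\alpha,\tau,\beta)$, we have $\partial_\theta\log L_n\le-b$ for all $\theta\ge\theta_1$. Shifting $\theta$ by $\eta$ shows that the conditional posterior probability of $\{\theta\ge\theta_1+\eta\}$ is at most $Ce^{-b\eta}$. Let $u_n\le1$ satisfy $u_n\sqrt n/\log n\to\infty$. For $u\ge u_n$ and $\bar u=\min(u,1)$, \eqref{score} and \eqref{rho1} allow us to take $\theta_1=\theta_0-2c\bar u$, $\eta=c\bar u$ and $b\asymp N\bar u$. Since $N\bar u^2\to\infty$ uniformly,
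\begin{equation}\label{bias}
\Pi(u<u_n\mid Y_n)\to0\quad\Longrightarrow\quad\Pi(\theta\ge\theta_0-cu_n\mid Y_n)\to0 .
\end{equation}
The implication also holds along subsequences.

\medskip\noindent{\sc Step 4: necessity in (i).}
If $G$ takes the value $\infty$, then $\tau$ is bounded away from zero and \eqref{bias} applies with $u_n=1$. Otherwise, \eqref{elbo} with $u_1=1$ gives a constant $C_2$ with the following property. For any integer $A\ge2$, the set $\{u\le A^{-2\nu/d}\}$ is negligible along those $n$ for which
\begin{equation}\label{gap}
G(An)-G(n)\ge C_2n .
\end{equation}
If the posterior is consistent, \eqref{bias} shows that \eqref{gap} fails for all large $n$. Since $G$ is nondecreasing, $G(x)\le G(\lceil x/A\rceil)+C_2\lceil x/A\rceil$ for large $x$. Iteration gives $\limsup G(x)/x\le C_2/(A-1)$. Now let $A\to\infty$.

\medskip\noindent{\sc Step 5: parts (ii) and (iii).}
Taking $u_1=Cn^{2\nu/d}$ in \eqref{elbo} shows that the evidence is at least $\exp(-Cn\log n)$. Under the condition of (ii), $\{u\le T\}$ is therefore negligible for every $T$. Fix $\eta>0$ and take $T$ large. By \eqref{score} and \eqref{rho2}, for $u>T$ the score is at most $-cN$ when $\theta\ge\theta_*+\eta$, and at least $cN$ when $\theta\le\theta_*-\eta$. The shifting argument, applied on both sides, proves (ii).

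For an inverse gamma prior with rate $b$, $G(x)\sim bx^{2\nu/d}$. If $\nu\ge d/2$, then \eqref{gap} holds for all large $n$ when $A$ is large, and \eqref{bias} applies with constant $u_n$. If $\nu<d/2$, take $t=1$ and $u_1=n^{-1/2+\nu/d}$ in \eqref{elbo}. The evidence is then at least $\exp(-Cn^{1/2+\nu/d})$. For $u_n=n^{-1/2+\nu/(2d)}$, the prior mass of $\{u<u_n\}$ is at most $\exp(-cn^{1/2+3\nu/(2d)})$, so this set is negligible. Now \eqref{bias} proves (iii). \qed

\section*{References}
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

A\"it-Sahalia, Y. and Xiu, D. (2019). A Hausman test for the presence of market microstructure noise in high frequency data. \emph{J. Econometrics} 211, 176--205.

Arcang\'eli, R., L\'opez de Silanes, M.~C. and Torrens, J.~J. (2007). An extension of a bound for functions in Sobolev spaces, with applications to $(m,s)$-spline interpolation and smoothing. \emph{Numer. Math.} 107, 181--211.

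Barthelm\'e, S. and Usevich, K. (2021). Spectral properties of kernel matrices in the flat limit. \emph{SIAM J. Matrix Anal. Appl.} 42, 17--57.

Bochkina, N.~A. and Green, P.~J. (2014). The Bernstein--von Mises theorem and nonregular models. \emph{Ann. Statist.} 42, 1850--1878.

Castruccio, S. (2026). Efficient estimation for Gaussian fields under infill asymptotics: a unified theory. arXiv:2612.19977.

Chen, H.-S., Simpson, D.~G. and Ying, Z. (2000). Infill asymptotics for a stochastic process model with measurement error. \emph{Statist. Sinica} 10, 141--156.

Crainiceanu, C.~M. and Ruppert, D. (2004). Likelihood ratio tests in linear mixed models with one variance component. \emph{J. R. Stat. Soc. B} 66, 165--185.

Da, R. and Xiu, D. (2021). When moving-average models meet high-frequency data: uniform inference on volatility. \emph{Econometrica} 89, 2787--2825.

Diggle, P. and Lophaven, S. (2006). Bayesian geostatistical design. \emph{Scand. J. Statist.} 33, 53--64.

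Gelman, A. (2006). Prior distributions for variance parameters in hierarchical models. \emph{Bayesian Anal.} 1, 515--534.

Gloter, A. and Jacod, J. (2001). Diffusions with measurement errors. I. Local asymptotic normality. \emph{ESAIM Probab. Stat.} 5, 225--242.

Gramacy, R.~B. and Lee, H.~K.~H. (2012). Cases for the nugget in modeling computer experiments. \emph{Stat. Comput.} 22, 713--722.

Ibragimov, I.~A. and Has'minskii, R.~Z. (1981). \emph{Statistical Estimation: Asymptotic Theory}. Springer.

Li, C. (2022). Bayesian fixed-domain asymptotics for covariance parameters in a Gaussian process model. \emph{Ann. Statist.} 50, 3334--3363.

Li, C., Sun, S. and Zhu, Y. (2022). Fixed-domain posterior contraction rates for spatial Gaussian process model with nugget. arXiv:2207.10239.

Schaback, R. (1995). Error estimates and condition numbers for radial basis function interpolation. \emph{Adv. Comput. Math.} 3, 251--264.

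Self, S.~G. and Liang, K.-Y. (1987). Asymptotic properties of maximum likelihood estimators and likelihood ratio tests under nonstandard conditions. \emph{J. Amer. Statist. Assoc.} 82, 605--610.

Silverman, B. and Brown, T. (1978). Short distances, flat triangles and Poisson limits. \emph{J. Appl. Probab.} 15, 815--825.

Simas, A.~B. and Wallin, J. (2026). Local asymptotic normality for spectral-tail likelihoods under fixed-domain sampling. arXiv:2610.09105.

Soshnikov, A. (2004). Poisson statistics for the largest eigenvalues of Wigner random matrices with heavy tails. \emph{Electron. Commun. Probab.} 9, 82--91.

Stein, M.~L. (2002). The screening effect in kriging. \emph{Ann. Statist.} 30, 298--323.

Tang, W., Zhang, L. and Banerjee, S. (2021). On identifiability and consistency of the nugget in Gaussian spatial process models. \emph{J. R. Stat. Soc. B} 83, 1044--1070.

van der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

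Widom, H. (1963). Asymptotic behavior of the eigenvalues of certain integral equations. \emph{Trans. Amer. Math. Soc.} 109, 278--295.

Zhang, H. (2004). Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. \emph{J. Amer. Statist. Assoc.} 99, 250--261.

\end{document}
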